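# What Stratego Cannot Be Taught: Limits of Optimal Synthesis for Priced Timed MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for priced timed Markov decision processes are often synthesized by reinforcement learning over a partition of the state space that is refined online. We show that, without a bound on the horizon, no learning method converges on all such models. We construct one model with three clocks and uniform delays whose optimal expected time to the goal is finite, while every strategy that an algorithm can learn has infinite expected time. This holds for every strategy representation and every training budget, even if the learner knows the model. When zero prices are allowed, deciding whether the goal can be reached almost surely at finite expected cost is $\Sigma^1_1$-complete, again with three clocks. The optimal cost then cannot be estimated even in the limit. Both results come from a pricing scheme that makes the controller carry out arithmetic on the logarithms of clock values.

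## 1 Introduction

Learning from simulations is an attractive way to obtain a controller when a formal model is available but too hard to solve. Uppaal Stratego follows this approach for priced timed Markov decision processes (PTMDPs) [8]. Jaeger et al. [13] equipped it with Q- and M-learning on partitions that are refined during training. They showed that fine partitions approximate the optimal cost of continuous models with a bounded horizon. They asked when refinement approximates the optimum in general, and left the convergence of online refinement open.

Undecidability does not answer such questions. A learner never has to announce that it is done, and many uncomputable quantities are limits of computable ones. One could therefore hope that better splitting tests, or neural networks in place of partitions, would give a method that converges on every PTMDP.

We prove that there is no such method. Theorem 1 gives a fixed three-clock model in which the optimal expected time is finite, but no learner ever outputs a strategy with finite expected time. Theorem 2 shows that, with prices 0 and 1, the optimal cost of reaching the goal is not the limit of any computable sequence of estimates.

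Three clocks leave room for two real registers and no scratch space. Our main tool is a way to update such a register in place. The environment offers random candidates, the controller accepts one, and two opposing charges make it exponentially expensive to accept a value far from the intended one.

**Related Work:** Convergence under refinement is known for bounded horizons under regularity assumptions [9, 12, 13], and for discounted costs under weak continuity [15]. We use the setting of [12], which extends [13] to general transition kernels and infinite expected costs. Chen et al. [7] prove worst-case sample complexity barriers for families of finite shortest path problems. Our obstruction occurs in a single known model.

Bouyer and Forejt [6] proved that exact threshold problems are undecidable for stochastic timed games with two players. Akshay et al. [1] did so for one player and four clocks. We borrow their idea of auditing the player at random. In their reduction a late violation has an exponentially small effect, so it does not exclude approximation. Approximation is impossible for stochastic hybrid systems with variables of different slopes [5], and for two-player timed games with prices of both signs [10]. None of these results excludes convergence in the limit.

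Checking clock arithmetic by prices is familiar from weighted timed games [4], and clock values that converge under uniform delays appear in [3]. Uncomputable optimal policies [16] and highly undecidable termination problems [17] are known when the environment can run arbitrary programs. The recursion theory we use is classical [2, 11, 14]. The new part is the three-clock construction of Theorem 3.

## 2 Priced Timed MDPs and Expected Cost

A small fragment of the modelling language of Uppaal Stratego suffices.

**Definition 1 (PTMDP).** *A PTMDP has finitely many clocks, locations and edges, an initial location and a goal location. Each location has a price rate in $\mathbb N$. Each edge has a price in $\mathbb N$ and a set of clocks that it resets. Locations other than the goal are of three kinds.*

- *In a* choice location *no time passes, and the controller selects an outgoing edge.*
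- *In a* coin location *no time passes, and each of two outgoing edges is taken with probability $1/2$.*
- *A* delay location *has a* window*, a conjunction of constraints $x\ge c$ and $x\le c$ with $c\in\mathbb N$ and at least one upper bound. The delay is uniform on the interval of delays after which the window holds. This interval may be a point, and if it is empty the run is stuck. The outgoing edge is then determined by comparing clocks with integers.*

All clocks start at 0 and advance at rate 1. A state consists of a location and the clock values. Choice and coin locations are urgent locations, as in Example 1 of [13]. A formalism without urgency would need one more clock to express them.

**Definition 2 (Strategy).** *A strategy is a Borel map from finite histories ending in a choice location to distributions over the outgoing edges. It is* memoryless *if it depends only on the last state.*

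**Definition 3 (Expected cost).** *The cost $C$ of a run is the total price of its edges and delays up to the goal, and is $\infty$ if the goal is not reached. The optimal cost of $\mathcal M$ is $\mathrm{opt}(\mathcal M)=\inf_\sigma\mathbb E_\sigma[C]$. If all rates are 1 and all edge prices are 0, we speak of* expected time.

We use a generous notion of learning. Let $\theta\in[0,1]^{\mathbb N}$ list the independent uniform variables that drive all training runs and all random choices of a learner.

**Definition 4 (Learner).** *A strategy is* $\theta$-computable *if its choices are made by a Turing machine with a fair coin. The machine reads the edges taken so far, and may ask for the sign of any integer polynomial in the $\theta_i$ and the clock values of the history. It must halt almost surely along the runs it generates. A* learner *assigns to each $\theta$ a sequence of $\theta$-computable strategies.*

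A partition or neural network with floating-point parameters is $\theta$-computable for every $\theta$, however it was found. The sign queries also admit idealized implementations that compute and compare thresholds exactly from real-valued samples.

*Example 1.* The following variant of the job search problem [18] underlies our construction. Fix a small $a>0$. The controller is offered independent uniform numbers $w\in(0,1)$ until it accepts one. Each offer costs $a$, and accepting $w$ costs $w/a$. Accepting exactly the offers below $b$ has expected cost $a/b+b/(2a)$. The minimum is $\sqrt2$, at $b=\sqrt2\,a$. So the controller has a strong incentive to select a number of order $a$, and doing so has a cost that is independent of $a$.

## 3 Limits of Approximation

**Theorem 1.** *There is a three-clock PTMDP with the following properties.*

1. *Some deterministic memoryless strategy has finite expected time.*
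2. *For almost every $\theta$, every $\theta$-computable strategy has infinite expected time.*

*In particular, almost surely, every output of any learner has infinite expected time.*

Time diverges on every infinite run of this model, so Theorem 1 does not depend on our convention for runs that miss the goal. The next theorem does. If those runs are charged only their accumulated price, value iteration converges [12, Theorem 1].

**Theorem 2.** *Deciding whether $\mathrm{opt}(\mathcal M)<\infty$ is $\Sigma^1_1$-complete. Hardness holds for three clocks, rates 0 and edge prices in $\{0,1\}$. Within this class it is also $\Sigma^1_1$-hard to distinguish $\mathrm{opt}(\mathcal M)\le1$ from $\mathrm{opt}(\mathcal M)=2$. No randomized algorithm produces rational estimates that converge in probability to $\mathrm{opt}(\mathcal M)$ for all models in the class with finite optimal cost.*

Both theorems use nondeterministic two-counter machines [19]. We write the counters $c_1,c_2$ as $N=2^{c_1}3^{c_2}$. A *machine* $A$ has finitely many states, some of them accepting, and finitely many *rules* $(q,S,\rho,q')$. Here $S\subseteq\{2,3\}$ and $\rho\in\{1,2,3,\frac12,\frac13\}$, and $\rho=1/p$ is allowed only if $p\in S$.

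Such a rule applies in configuration $(q,N)$ if $S$ is exactly the set of prime divisors of $N$. It leads to $(q',\rho N)$. Computations start in $(q_{init},1)$. An infinite computation is *recurring* if it visits accepting states infinitely often.

We assume that every state has at least one rule. A machine can still halt, by doubling $N$ and entering a state whose only rule has $S=\emptyset$.

**Theorem 3.** *From a machine $A$ one can construct three-clock PTMDPs $\mathcal T_A$ and $\mathcal M_A$. The cost in $\mathcal T_A$ is time, and $\mathcal M_A$ has rates 0 and edge prices in $\{0,1\}$. Call a computation* good *for $\mathcal T_A$ if it is infinite, and* good *for $\mathcal M_A$ if it is recurring. There is an absolute constant $c_0$ such that the following hold for either model.*

1. *If $A$ has a good computation, some deterministic memoryless strategy has expected cost at most $c_0$.*
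2. *If some strategy has finite expected cost, $A$ has a good computation.*
3. *For almost every $\theta$, if some $\theta$-computable strategy has finite expected cost, then a Turing machine with a fair coin and the binary digits of $\theta$ prints a good computation with positive probability.*

## 4 Construction

### 4.1 Registers from Clocks

The clocks are $t,x,y$. A run consists of *rounds* of four time units. At the start of a round,

$$t=0,\qquad x=1+u,\qquad y=v,\qquad u,v\in(0,1].$$

The two *registers* are $X=-\ln u$ and $Y=-\ln v$.

A round begins with a work phase that ends by $t=2$. It then waits for $x=4$ and resets $x$, waits for $y=4$ and resets $y$, and waits for $t=4$ and resets $t$. These resets occur at times $3-u$, $4-v$ and $4$, so they preserve $u$ and $v$.

The work phase may reset $x$ at a time $1-w$ with $0<w<1$. In that case we wait for $x=2$ instead of $x=4$, and the next round has $u=w$. Likewise, after a reset of $y$ at time $1-w$ we wait for $y=3$, and the next round has $v=w$. We call this *storing* $-\ln w$ in $X$ or $Y$. An opening round resets $x$, $y$ and $t$ at times 2, 3 and 4, which gives $X=Y=0$.

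To *sample $w$*, we start a round with a delay whose window is $t\le1$. It ends at time $1-w$, with $w$ uniform on $(0,1)$. At that moment

$$x\ge2\iff w\le u,\qquad y\ge1\iff w\le v,$$

and the state determines $u$, $v$ and $w$. This gives the following instructions.

- A controller choice, a fair coin flip and the instruction `pay` each take one round. In $\mathcal M_A$, `pay` uses an edge of price 1, and nothing else has a price. In both models $C$ is at least the number of payments.
- `draw` samples $w$ and stores $-\ln w$ in $X$. This value is exponentially distributed with mean 1.
- `coin`$(aX+bY)$, for $a,b\in\mathbb N$, tests $w\le u$ in $a$ rounds and $w\le v$ in $b$ rounds. It is true if all tests succeed, which has probability $e^{-(aX+bY)}$.
- `slow` samples $w$ and returns true if $w\le u$. Otherwise it delays again with window $t\le1$, reaching time $1-w'$ with $w'$ uniform on $(0,w)$. It returns false if $w'\le u$, and otherwise starts over in the next round. In each round the two answers have probabilities $u$ and $\int_u^1(u/w)\,dw=uX$. So `slow` is true with probability $1/(1+X)$.
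- `offer`$(R)$, for a register $R$, samples $w$ and lets the controller accept or reject. After acceptance a fair coin is flipped at once. On heads, $-\ln w$ is stored in $R$ and the result is *done*. On tails, there is a delay with window $t\le2$, and the result is *charge* if it ends with $t\le1$. This has probability $w/(1+w)$. In all other cases the result is *retry*.

Any finite flowchart over these instructions is a three-clock PTMDP. Its clocks stay in $[0,4]$, and each round contains a bounded number of edges.

### 4.2 Priced Assignments

Fix $K=2400$, and let

$$\lambda=\frac1{1+X}\ \text{ in }\mathcal M_A,\qquad\lambda=e^{KX}\ \text{ in }\mathcal T_A.$$

In Algorithm 1, $f$ is a fixed linear form in $X,Y$ with integer coefficients. We write such a form $g$ as $g^+-g^-$ by separating its positive and negative coefficients.

```
Fine(f):
    in M_A:  if not slow then return;  let g = f
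    in T_A:  let g = f + KX
    if coin(g⁻) then repeat pay until coin(g⁺)

Assign(R, f):
    repeat
        Fine(−f)
        o ← offer(R)
        if o = charge then Fine(f)
    until o = done
```
**Algorithm 1:** Fines and priced assignments.

A call of `Fine`$(f)$ contains no controller choice, preserves the registers and ends almost surely. In both models its expected number of payments is $\lambda e^f$.

During `Assign`$(R,f)$ the registers do not change until the last offer, so $f$ and $\lambda$ are constant. We say that the call *misses by $\delta$* if it never ends, or if it stores a value $R'$ with $|R'-f|\ge\delta$. The controller *aims at* $m\in\mathbb N$ if it accepts exactly the offers with $\lfloor-\ln w\rfloor=m$.

**Lemma 1.** *Condition on the history at the start of a call* `Assign`$(R,f)$*, and let $c$ be the expected number of payments in the call.*

1. *Under any strategy, the call misses by $\delta$ with probability at most $2e^{-\delta}c/\lambda$.*
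2. *If the controller aims at $m$, the expected number of offers is at most $4e^m$, and $c\le5\lambda e^{|m-f|}$.*

*Proof.* Let $\tau$ be the number of offers. If $\mathbb E\tau=\infty$, then $c=\infty$ and the first claim is trivial. Otherwise let $w^*$ be the last offer. An accepted offer is equally likely to be stored and to be tested for a charge. Summing over offers, the expected number of charges is therefore $\mathbb E[w^*/(1+w^*)]$. Hence

$$\frac c\lambda=e^{-f}\,\mathbb E\tau+e^f\,\mathbb E\frac{w^*}{1+w^*}.\tag{1}$$

A union bound over the offers gives

$$\mathbb P(w^*\le e^{-f-\delta})\le e^{-f-\delta}\,\mathbb E\tau.$$

Markov's inequality gives

$$\mathbb P(w^*\ge e^{-f+\delta})\le e^{f-\delta}\,\mathbb Ew^*\le2e^{f-\delta}\,\mathbb E\frac{w^*}{1+w^*}.$$

Adding these proves the first claim.

If the controller aims at $m$, each offer is stored with probability $\frac12e^{-m}(1-e^{-1})\ge e^{-m}/4$, and $w^*\le e^{-m}$. The second claim follows from (1). □

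### 4.3 Simulating a Machine

Algorithm 2 defines both models, using the probabilities in Table 1. Each of these is realized by an instruction of Section 4.1, or by one together with a fair coin. The state $q$ and the chosen rule are kept in the location. The index $n$ is used only in the analysis. All coefficients are integers because $6$ divides $K$.

```
 1  draw
 2  with probability 1 − β go to the goal
 3  Assign(Y, KX);  Assign(X, KX);  q ← q_init
 4  for n = 1, 2, ... do
 5      with probability 1 − γ go to the goal
 6      the controller chooses a rule (q, S, ρ, q′) of the state q
 7      with probability α do                              (audit)
 8          for each p in S do Assign(Y, pY)
 9          while the controller picks p in S rather than "stop" do
10              Assign(Y, pY)
11          Fine(X − Y);  Fine(Y − X);  go to the goal
12      Assign(Y, (K/ρ)Y);  Assign(X, KX);  q ← q′
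```
**Algorithm 2:** The models $\mathcal M_A$ and $\mathcal T_A$.

| | $\beta$ | $\gamma$ | $\alpha$ |
|---|---|---|---|
| $\mathcal M_A$ | $1$ | $\frac12$ if $q$ is accepting, otherwise $1$ | $1/(1+X)$ |
| $\mathcal T_A$ | $e^{-KX}$ | $\frac12e^{-(K-1)X}$ | $\frac12$ |

**Table 1:** Probabilities used in Algorithm 2.

The intended invariant is $X/Y\approx N$. Line 6 does not test whether the chosen rule applies. Instead, an audit asks the controller to multiply $Y$ up to $X$ using exactly the primes in $S$.

Lines 2–3 form *stage 0*, and the $n$th iteration of the loop is *stage $n$*. Let $X_n,Y_n$ be the registers at the start of stage $n$. The register $X$ changes only in the last offer of a stage, so $\lambda$ and $\alpha$ are constant within a stage.

## 5 Analysis

### 5.1 Surviving Runs

We call lines 2, 5 and 7 the *exit tests*. A run *survives* a test if it is sent neither to the goal nor to an audit. The tests contain no controller choices.

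Fix a strategy and let $\mathbb P$ be the law of its runs. Define a second law $\mathbb Q$ by executing each exit test conditioned on survival, given the history before that test. Everything else, including the strategy, is unchanged.

For a history $h$ that has survived all its tests, let $s(h)$ be the product of their survival probabilities. Almost surely $s(h)>0$. On such histories, cut at a given point of a given stage,

$$\mathbb P(dh)=s(h)\,\mathbb Q(dh).\tag{2}$$

In $\mathcal T_A$ the factor $\lambda$ compensates for the small survival probabilities. Put

$$D_n=\sum_{i=1}^n(X_i-KX_{i-1})=KX_n-KX_0-(K-1)\sum_{i=1}^nX_i.$$

If $h$ ends in stage $n$, after the first exit test of that stage, Table 1 gives

$$4^{-n}e^{D_n}\le s(h)\,\lambda\le2\cdot4^{-n}e^{D_n}.\tag{3}$$

### 5.2 From Computations to Strategies

*Proof of Theorem 3(1).* Fix a good computation $(q_n,N_n)_{n\ge1}$. The controller plays as follows.

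- In both assignments of stage 0 it aims at $m_0=K\lceil X_0\rceil+1$.
- In any other call `Assign`$(R,f)$ it aims at $f(\lfloor X\rfloor,\lfloor Y\rfloor)$.
- In stage $n$ it chooses the $n$th rule of the computation.
- In line 9 it picks the least prime dividing $\lfloor X\rfloor/\lfloor Y\rfloor$, and stops when this quotient is 1.

By induction, for $n\ge1$,

$$\lfloor X_n\rfloor=m_0K^{n-1}=N_n\lfloor Y_n\rfloor.$$

Since $m_0\equiv1\pmod K$, the state determines $n$ in line 6. The strategy is therefore deterministic and memoryless.

The number $N_n$ has at most $n-1$ prime factors, counted with multiplicity. An audit in stage $n$ thus makes at most $n-1$ assignments and ends with $|X-Y|<1$. Every assignment has $|m-f|\le3K$. By Lemma 1, each stage ends almost surely. Once its first exit test is survived, stage $n$ makes at most $5e^{3K}(n+2)\lambda$ payments in expectation.

In $\mathcal M_A$ we have $\lambda\le K^{-n}$ in stage $n$, so these bounds are summable. The computation is recurring, so line 5 ensures that the goal is reached almost surely.

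In $\mathcal T_A$ a fine with $j$ payments takes $O(1+j)$ rounds, where all implied constants depend only on $K$. Every target in stage $n$ satisfies $m\le KX_n+K+1$, so an assignment makes $O(\lambda)$ offers in expectation. As $\lambda\ge1$, the part of stage $n$ after its first exit test has conditional expected duration $O((n+2)\lambda)$.

We also have $X_1-KX_0\le K+2$, and $X_i-KX_{i-1}\le1$ for $i\ge2$. Thus $D_n\le K+1+n$. By (2) and (3), this part of stage $n$ contributes $O((n+2)(e/4)^n)$ to the expected time. The first exit test of the stage takes $O(1)$ rounds and is reached with probability at most $2^{1-n}$. The total is bounded by an absolute constant. □

### 5.3 From Strategies to Computations

Now let $\sigma$ be any strategy with finite expected cost. Since $X_0$ has density $e^{-z}$, the set

$$H=\{z\ge6:\ \mathbb E_\sigma[C\mid X_0=z]\le e^z\}$$

has positive measure. In Lemmas 2–4 we fix $z\in H$ and condition $\mathbb P$ and $\mathbb Q$ on $X_0=z$. The goal is then reached $\mathbb P$-almost surely.

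Let $\delta_n=4^{n+1}z$. The rule chosen in stage $n\ge1$ is *plausible* if there is a positive integer $M$, whose set of prime divisors is exactly $S$, such that

$$|Y_n-X_n/M|<\delta_n.$$

An *error* in stage $n$ is either an implausible rule, or an assignment in line 3 or 12 that misses by $\delta_n$. Let $G_n$ be the event that stage $n$ is reached with no error in earlier stages, and let $G=\bigcap_nG_n$.

On $G_n$ we have $|X_n/K^n-z|\le\sum_{i<n}\delta_i/K^{i+1}\le z/2$. Hence

$$K^nz/2\le X_n,\qquad1+X_n\le2K^nz.\tag{4}$$

**Lemma 2.** *On $G$, the chosen rules form an infinite computation of $A$.*

*Proof.* We show by induction that the rules of stages $1,\dots,n-1$ lead to a configuration $(q_n,N_n)$ with $|Y_n-X_n/N_n|<E_n$. Here $E_1=2\delta_0$, and $E_n=(3K+2)\delta_{n-1}$ for $n\ge2$. The case $n=1$ follows from line 3.

Let $M$ witness plausibility in stage $n$. Then $|X_n/M-X_n/N_n|<E_n+\delta_n$. If $M\ne N_n$, then $N_n\le3^{n-1}$ and (4) give

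$$\Big|\frac{X_n}M-\frac{X_n}{N_n}\Big|\ge\frac{X_n}{2N_n^2}\ge\frac{K^nz}{4\cdot9^{n-1}}.$$

For $n=1$ this is $600z$, whereas $E_1+\delta_1=24z$. For $n\ge2$ it is at least $16K\,4^{n-1}z\ge E_n+\delta_n$, because $K/36\ge64$. Both cases are contradictory.

So $M=N_n$, the rule applies, and $|Y_n-X_n/N_n|<\delta_n$. With $N_{n+1}=\rho N_n$, line 12 gives

$$\Big|Y_{n+1}-\frac{X_{n+1}}{N_{n+1}}\Big|<\frac K\rho\Big|Y_n-\frac{X_n}{N_n}\Big|+2\delta_n\le(3K+2)\delta_n.\qquad\square$$

**Lemma 3.** $\mathbb Q(G)\ge1/2$.

*Proof.* We first show that an implausible rule makes the audit expensive. Consider an audit in stage $n$ that ends, and in which no assignment misses by $\delta_n$. After it has used primes with product $M$, we have

$$|Y-MY_n|\le(M-1)\delta_n.$$

This follows by induction from $p(M-1)+1\le pM-1$. If also $|X-Y|<\delta_n$ in line 11, then $|X_n-MY_n|<M\delta_n$, and the rule was plausible.

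Audits end almost surely. After an implausible rule, therefore, some assignment of the audit misses by $\delta_n$, or line 11 is reached with $|X-Y|\ge\delta_n$. In the latter case line 11 makes at least $\lambda e^{\delta_n}$ payments in expectation. By Lemma 1(1) and a union bound over these events, the audit makes at least $\lambda e^{\delta_n}/2$ payments in expectation. It is entered with probability $\alpha$.

Associate a piece of the run with each possible error of stage $n$. For the rule this piece is lines 7–11, and for an assignment it is the call itself. Let $h$ be the history at the start of the piece, and let $c(h)$ be the expected number of payments in the piece under $\mathbb P$, given $h$. The preceding paragraph, Lemma 1(1) and $\alpha\le1$ show that for almost every $h$,

$$\mathbb Q(\text{this error}\mid h)\le\frac{2e^{-\delta_n}c(h)}{\alpha\lambda}.\tag{5}$$

We claim that on $G_n$,

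$$s(h)\,\alpha\lambda\ge e^{-\delta_n/2}.\tag{6}$$

In $\mathcal T_A$ we have $D_n\ge-\sum_{i<n}\delta_i\ge-\delta_n/3$. By (3), the left side of (6) is at least $4^{-n-1}e^{-\delta_n/3}$. This suffices, since $z\ge6$ gives $4^{n+1}\le e^{\delta_n/6}$.

In $\mathcal M_A$, (4) shows that every test so far had survival probability at least $1/2$, so $s(h)\ge4^{-n}$. The left side of (6) is then at least $4^{-n}(2K^nz)^{-2}$. Its negative logarithm is at most $17n+2+2\ln z\le2\cdot4^nz=\delta_n/2$. This proves (6).

Now integrate (5) over $G_n$ and apply (2) and (6). The $\mathbb Q$-probability that $G_n$ holds and this error occurs is at most

$$2e^{-\delta_n/2}\int c(h)\,\mathbb P(dh)\le2e^{-2z}\int c(h)\,\mathbb P(dh).$$

The pieces are disjoint parts of the run. Summing over all pieces of all stages yields

$$1-\mathbb Q(G)\le2e^{-2z}\,\mathbb E_\sigma[C\mid X_0=z]\le2e^{-z}<\tfrac12.\qquad\square$$

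**Lemma 4.** *In $\mathcal M_A$, the computation is recurring $\mathbb Q$-almost surely on $G$.*

*Proof.* Let $B_k\subseteq G$ be the event that the computation visits accepting states at most $k$ times. Consider a history in $G_n$, cut at the start of stage $n$, with at most $k$ such visits. By (4), $\sum_{1\le i<n}1/(1+X_i)\le1/2$, so $s(h)\ge2^{-k-1}$. By (2),

$$\mathbb P(\text{stage }n\text{ is reached})\ge2^{-k-1}\,\mathbb Q(B_k).$$

The left side tends to 0 because the goal is reached almost surely. Hence $\mathbb Q(B_k)=0$ for every $k$. □

*Proof of Theorem 3(2).* The law of $X_0$ is the same under $\mathbb P$ and $\mathbb Q$, and $H$ has positive measure. By Lemmas 2–4, the chosen rules form a good computation with positive probability under the unconditioned law $\mathbb Q$. □

### 5.4 Consequences for Learning

We drive the steps of a PTMDP by independent uniform variables $\omega=(\omega_1,\omega_2,\dots)$.

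**Lemma 5.** *For almost every $(\theta,\omega)$, a Turing machine that reads their binary digits can simulate the steps of a PTMDP exactly and answer the sign queries of Definition 4.*

*Proof.* A delay has the form $a+\omega_i(b-a)$, where each of $a,b$ is 0 or an integer minus a clock value. By induction, all clock values are integer polynomials in $\omega$, and the machine stores them symbolically. Finding $a$ and $b$, selecting an edge and answering a query all reduce to finding signs of integer polynomials in $(\theta,\omega)$.

Almost surely no nonzero integer polynomial vanishes at $(\theta,\omega)$. The machine therefore tests whether the polynomial is formally zero. If it is not, the machine reads digits until the sign is determined. □

*Proof of Theorem 3(3).* By Fubini's theorem, for almost every $\theta$ Lemma 5 applies to almost every $\omega$. Fix such a $\theta$ and a $\theta$-computable strategy of finite expected cost.

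Simulate the strategy, generating $\omega$ with the coin. Repeat each exit test with fresh variables until it is survived, and delete the failed attempts from the history. This samples from $\mathbb Q$. By (2) and $s>0$, the machine of the strategy halts almost surely in this simulation too. Print the chosen rules. By the proof of part (2), they form a good computation with positive probability. □

Let $\varphi_e$ be the $e$th partial computable function. A sequence $b\in\{0,1\}^{\mathbb N}$ is *diagonal* if $b_e\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Diagonal sequences exist, and none is computable. Jockusch and Soare [14] showed more: *the oracles that compute a diagonal sequence form a set of measure zero.* Appendix A recalls the proof.

*Proof of Theorem 1.* Consider a program that guesses bits $b_0,b_1,\dots$. After guessing $b_k$, it runs $\varphi_e(e)$ for $k$ steps for each $e\le k$, and halts if one of these computations returns $b_e$. Its infinite computations guess exactly the diagonal sequences. Implement it by a two-counter machine $A$ [19], with distinguished rules for the two guesses, and take the model $\mathcal T_A$.

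Theorem 3(1) gives the first claim. By the Jockusch–Soare theorem and Fubini's theorem, for almost every $\theta$ no machine with a fair coin and the digits of $\theta$ prints a diagonal sequence with positive probability. Theorem 3(3) gives the second claim. □

The learner is not short of data in this model. A strategy that gives every available edge probability at least some fixed $\varepsilon>0$ finishes each assignment and each audit almost surely. By line 5 it then reaches the goal almost surely.

*Proof of Theorem 2.* Deciding whether a nondeterministic two-counter machine has a recurring computation is $\Sigma^1_1$-hard [2, 11]. By Theorem 3, $A$ has one if and only if $\mathrm{opt}(\mathcal M_A)<\infty$. Membership in $\Sigma^1_1$ is proved in Appendix B.

For the finite gap, define $\mathcal M'_A$ by adding an initial choice. The controller may pay 2 and go to the goal. Otherwise $\lceil\log_2c_0\rceil$ fair coins are flipped, and the run enters $\mathcal M_A$ if all show heads and goes to the goal if not. Then $\mathrm{opt}(\mathcal M'_A)\le1$ if $A$ has a recurring computation, and $\mathrm{opt}(\mathcal M'_A)=2$ otherwise.

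Suppose that a randomized algorithm produces estimates $r_n(\mathcal M)$ converging in probability to the optimal cost. Then $A$ has a recurring computation if and only if

$$\Pr\big[r_n(\mathcal M'_A)<3/2\big]>1/2\quad\text{for infinitely many }n.$$

For each $n$ this inequality is semidecidable. A $\Sigma^1_1$-hard set would thus be arithmetical, which is impossible. □

Since Theorem 3(1) supplies memoryless strategies, the hardness claims also hold when the optimum is taken over memoryless strategies, as in [13].

## 6 Conclusion

For PTMDPs with an unbounded horizon, the question of convergence has a negative answer that does not depend on the learning algorithm. With three clocks, every strategy of finite expected time can be out of reach of computation. With zero prices, the optimal cost of reaching the goal can be out of reach even in the limit. A convergence theorem must therefore restrict the models, and it is not enough to require bounded clocks, uniform delays, time divergence and positive price rates.

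Our construction relies on rare events with large costs, and many of its strategies have infinite expected cost. It therefore lies outside the assumption in [13] that the cost equations are solvable under every strategy, if solutions are required to be finite. It does not affect the bounded-horizon case studies of that paper. We do not know whether two clocks suffice for Theorems 1 and 2.

## A Random Oracles and Diagonal Sequences

We recall the classical majority argument. Suppose that the oracles computing a diagonal sequence have positive measure. There are countably many oracle machines, so one machine $\Phi$ computes a diagonal sequence on a set $D$ of positive measure. By the Lebesgue density theorem, $D$ has relative measure greater than $2/3$ in some cylinder.

Given $e$, enumerate the halting computations of $\Phi$ on input $e$ with oracles in this cylinder. Stop when some bit $b_e$ has been output on a set of relative measure greater than $1/3$. This must happen, since $\Phi$ outputs 0 or 1 throughout $D$. The set found intersects $D$, so $b_e\ne\varphi_e(e)$ whenever the latter is defined. Thus $b$ is a computable diagonal sequence, a contradiction. □

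## B Membership in $\Sigma^1_1$

Let $\omega_k$ drive step $k$, and let a further uniform variable $\omega_0$ supply the controller's randomness. Number the outgoing edges of each choice location, and read action numbers modulo the number of edges.

Every strategy is realized by Borel functions $a_k(\omega_0,\dots,\omega_{k-1})$ with values in a fixed finite set of action numbers. Conversely, any such functions define a strategy with the same law of runs: take the conditional distribution of $a_k$ given the history.

Each $a_k$ is almost everywhere the limit of functions $a_{k,m}$ that depend on finitely many binary digits of $\omega_0,\dots,\omega_{k-1}$ and satisfy $\Pr[a_{k,m}\ne a_{k,m+1}]\le2^{-m}$. Every family with this property has limits almost everywhere. Such a family can be coded by an element of $\mathbb N^{\mathbb N}$, and being a valid code is an arithmetical condition.

Let $p_k$ be the probability of reaching the goal within $k$ steps, and let $e_k$ be the expected price accumulated in the first $k$ steps. Replacing each $a_j$ by $a_{j,m}$ changes these steps with probability at most $k2^{1-m}$. Their price has a computable bound, and by Lemma 5 they can almost surely be simulated from finitely many digits. Hence $p_k$ and $e_k$ are computable from the code, uniformly in $k$.

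The strategy has finite expected cost exactly when $\sup_kp_k=1$ and $\sup_ke_k<\infty$. This condition is arithmetical in the code, so the existence of such a strategy is a $\Sigma^1_1$ statement. □
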